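\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,pifont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbf{X}}\newcommand{\G}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\U}{\mathbf{U}}\newcommand{\V}{\mathbf{V}}
\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}\newcommand{\q}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\lam}{\boldsymbol{\lambda}}\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\A}{\mathcal{A}}\newcommand{\M}{\mathcal{M}}\newcommand{\OO}{\mathcal{O}}
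\newcommand{\GG}{\mathbb{G}}\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{^{\mathsf{T}}}\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\newcommand{\step}[1]{\text{\ding{\numexpr#1+171\relax}}}
\DeclareMathOperator{\Crit}{Crit}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Retr}{Retr}\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Oracle Complexity of ADMM\\ under Orthogonality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\sf OADMM} method of Yuan minimizes the sum of a smooth term, a concave term, and a weakly convex composite term over the Stiefel manifold. Its main guarantee is that the average stationarity residual after $T$ iterations is $\OO(T^{-1/3})$. We give a short, self-contained proof for both variants of the method, including extrapolation, line search, and over-relaxation. The proof uses no Lyapunov function, no regularity property of the Moreau envelope, and no bound of dual increments by primal increments. It rests on one exact formula for the decrease achieved by the manifold step. Because the multipliers are bounded, every term in that formula either telescopes or has a favorable sign. The argument covers all parameters of the original theorem, and more. We also show by an example that the accompanying Kurdyka--\L{}ojasiewicz (KL) rates do not follow from the KL property of the original Lyapunov function.

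\medskip
\noindent\textbf{Keywords:} ADMM; Stiefel Manifold; Weak Convexity; Oracle Complexity; Summation by Parts
\end{abstract}

\section{Introduction}

Let $n\geq r$, and let $\A:\R^{n\times r}\to\R^m$ be linear. The problem studied here is
\begin{equation}\label{eq:main}
\min_{\X\in\M}\ f(\X)-g(\X)+h(\A\X),\qquad \M\triangleq\{\X\in\R^{n\times r}:\X\trans\X=\mathbf{I}_r\}.
\end{equation}
The assumptions are those of \citet{yuan}. (A-i) The gradient of $f$ is $L_f$-Lipschitz. (A-ii) The function $g$ is convex and $C_g$-Lipschitz. (A-iii) The function $h$ is $C_h$-Lipschitz, and $h+\frac{W_h}{2}\|\cdot\|^2$ is convex. (A-iv) Proximal points of $h$ can be computed exactly.

For this problem, \citet{yuan} introduced {\sf OADMM} in a projection variant ({\sf OADMM-EP}) and a retraction variant ({\sf OADMM-RR}). The main result of that paper, Theorems 4.8 and 4.13, is that both variants find an $\epsilon$-stationary point in $\OO(\epsilon^{-3})$ iterations. Its proof passes through more than twenty lemmas. We derive the result from five short ones, all proved in Appendix~\ref{app:complexity}.

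\subsection{Related Work}

$\blacktriangleright$ \textbf{Smoothing Methods.} \citet{bohm} reach the complexity $\OO(\epsilon^{-3})$ by gradient steps on a Moreau envelope whose parameter decays like $t^{-1/3}$, and \citet{beck} do so on manifolds. The balance that produces the exponent $1/3$ comes from this line of work. These methods have no multiplier.

\medskip\noindent
$\blacktriangleright$ \textbf{ADMM on Manifolds.} Complexity results fall into three groups. \textit{(i)} Smoothed methods. \citet{li} obtain $\OO(\epsilon^{-4})$ with fixed smoothing. \citet{yuan,yuanb} couples decreasing smoothing with an increasing penalty. \textit{(ii)} Damped multipliers. For convex $h$ and $g=0$, \citet{deng} obtain $\OO(\epsilon^{-3})$ without smoothing, using dual steps so short that the multiplier increments are summable. \textit{(iii)} Fixed penalties. \citet{si} and \citet{lin} obtain $\OO(\epsilon^{-2})$ under normal compatibility and subtransversality, respectively. Groups \textit{(ii)} and \textit{(iii)} treat other algorithms under additional hypotheses. The original proof is the only proof of the {\sf OADMM} theorem known to us.

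\medskip\noindent
$\blacktriangleright$ \textbf{Detailed Discussion of the Proof Techniques.} The usual analysis of nonconvex ADMM \citep{wang} follows the augmented Lagrangian through each block update, and pays for the dual ascent with the Lipschitz gradient of the last block. In {\sf OADMM} that block changes at every iteration, which accounts for much of the length of the original proof. We replace this part of the argument.

Several other ingredients are inherited. \textit{(a)} The subgradient inclusion and the bound on the multipliers are in \citet[Lemmas 4.1(a) and 4.4]{yuan}. \textit{(b)} The two-term recursion for over-relaxed multipliers is standard \citep{goncalves,bot}. \textit{(c)} Our estimates for the $\X$-step condense those of \citet[Section 4]{yuan}, using the tangent space decomposition of \citet{edelman} and the backtracking argument of \citet{boumal}. \textit{(d)} Bounded multipliers are also combined with summation by parts by \citet{lin}, who use them to extend a local error-bound estimate at a fixed penalty.

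\medskip\noindent
\textbf{Contributions.} Table~\ref{tab} compares the two proofs. \textit{(i)} We show that the total decrease achieved by the $\X$-steps, plus the weighted sum of squared constraint residuals, is bounded above (Lemma~\ref{lem:key}). This holds however $\X$ is updated on $\M$. \textit{(ii)} We deduce the complexity theorem for both variants together, under weaker conditions on the parameters (Theorem~\ref{thm:main}). \textit{(iii)} \citet[Theorem 5.9]{yuan} also states rates for the iterates in a special case, under an additional KL assumption. We do not reprove that statement. Section~\ref{sec:KL} shows that it is vacuous or false, depending on how its assumption is read.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{|p{2.6cm}|p{5.9cm}|p{5.2cm}|}
\hline
 & \citet{yuan} & This paper\\\hline
Facts about $h$ & Four lemmas on the Moreau envelope & The subgradient inequality \eqref{eq:sub}\\\hline
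Growing penalty & A chain of scalar inequalities for $t^p$ & Telescoping of $1/\beta_{t-1}-1/\beta_t$\\\hline
Dual update & Bounded by primal increments & Two expansions of squares\\\hline
Descent & Four-term Lyapunov function, with a lower bound and blockwise estimates & The identity \eqref{eq:identity}\\\hline
Search direction & Trace computations in eight cases & One orthogonal decomposition\\\hline
Parameters & $\tau\geq\frac{4}{2-\sigma}$, $\beta_0\geq2\tau W_h$, $\xi\in(0,1)$ & $\tau(\tau+1)>\frac{2\sigma}{(2-\sigma)^2}$, $\beta_0>0$, $\xi>0$\\\hline
\end{tabular}
\end{table}

\section{Technical Preliminaries}

This section lists the elementary facts that the proof needs.

\medskip\noindent
\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The map $\A$ has adjoint $\A\trans$ and operator norm $\overline{\rm A}$. Constants may depend on the problem, the parameters, the retraction, and the starting point, but never on $t$ or $T$.

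\subsection{Weakly Convex Functions}

If $\bu\in\partial h(\bv)$, then $\|\bu\|\leq C_h$, and $\bu+W_h\bv$ is a subgradient of the convex function $h+\frac{W_h}{2}\|\cdot\|^2$ at $\bv$. Hence
\begin{equation}\label{eq:sub}
h(\bv')\geq h(\bv)+\la\bu,\bv'-\bv\ra-\tfrac{W_h}{2}\|\bv'-\bv\|^2\quad\text{for all }\bv'.
\end{equation}

\subsection{Manifold Optimization}

The orthogonal projection onto the tangent space at $\X\in\M$ is $P_{\X}\G=\G-\frac12\X(\X\trans\G+\G\trans\X)$ \citep{absil}. Points of $\M$ have spectral norm one, so replacing one factor $\X$ at a time gives
\begin{equation}\label{eq:proj}
\|P_{\X}\G-P_{\X'}\G\|\leq2\|\G\|\,\|\X-\X'\|\quad\text{for }\X,\X'\in\M.
\end{equation}
A retraction is a smooth map from the tangent bundle to $\M$ with $\Retr_{\X}(\Del)=\X+\Del+o(\|\Del\|)$. By Taylor's theorem and compactness,
\begin{equation}\label{eq:retr}
\Retr_{\X}(\Del)=\X+\Del+\OO(\|\Del\|^2),
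\end{equation}
uniformly over $\X\in\M$ and tangent vectors $\Del$ in any bounded set.

\begin{definition}
\citep[Definition 2.7]{yuan} A triple with $\X\in\M$ is $\epsilon$-stationary if $\Crit(\X,\bv,\z)\leq\epsilon$, where
\[
\Crit(\X,\bv,\z)\triangleq\|\A\X-\bv\|+\dist(\z,\partial h(\bv))+\dist\big(\mathbf{0},P_{\X}(\nabla f(\X)-\partial g(\X)+\A\trans\z)\big).
\]
\end{definition}

\section{The {\sf OADMM} Algorithm}

This section recalls the method. At iteration $t$, we write
\begin{gather*}
S_t(\X)\triangleq f(\X)+\tfrac{1}{2\beta_t}\|\z^t+\beta_t(\A\X-\y^t)\|^2,\qquad L_t\triangleq S_t-g,\\
\G^t\triangleq\nabla S_t(\X^t)-\s^t,\quad\text{where }\s^t\in\partial g(\X^t).
\end{gather*}
Up to terms independent of $\X$, $L_t$ is the augmented Lagrangian in its familiar completed-square form. The gradient of $S_t$ is Lipschitz with constant $\ell_t\triangleq\beta_t\overline{\rm A}^2+L_f$; we exclude the degenerate case $\ell_t=0$. Since $g$ is convex,
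\begin{equation}\label{eq:descent}
L_t(\X)\leq L_t(\X^t)+\la\G^t,\X-\X^t\ra+\tfrac{\ell_t}{2}\|\X-\X^t\|^2.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: {\sf OADMM}} \citep{yuan}.

\smallskip
Fix $p\in(0,1)$, $\sigma\in[1,2)$, and $\xi,\beta_0,\tau>0$ with $\omega\triangleq\frac12\tau(\tau+1)(2-\sigma)^2-\sigma>0$.

For {\sf EP}, fix $\theta>1$ and $0\leq\alpha<\frac{\theta-1}{(\theta+1)(\xi+2)}$.

For {\sf RR}, fix $\rho>0$, $\gamma\in(0,1)$, $0<\delta<\frac{1}{\max(1,2\rho)}$, and $0<\underline b\leq\overline b$.

Start from any $\X^{-1},\X^0,\y^0,\z^0$, with $\X^0\in\M$ for {\sf RR}. For $t=0,1,\ldots$:
\begin{itemize}
\item[S1)] $\beta_t=\beta_0(1+\xi t^p)$.
\item[S2)] ({\sf EP}) With $\X_{\sf c}^t=\X^t+\alpha(\X^t-\X^{t-1})$, take
\[
\X^{t+1}\in\argmin_{\X\in\M}\ \la\nabla S_t(\X^t_{\sf c})-\s^t,\X\ra+\tfrac{\theta\ell_t}{2}\|\X-\X^t_{\sf c}\|^2.
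\]
({\sf RR}) Let $\GG^t_\rho=\G^t-\rho\X^t[\G^t]\trans\X^t-(1-\rho)\X^t[\X^t]\trans\G^t$ and $b_t\in[\underline b,\overline b]$. Take $\X^{t+1}=\Retr_{\X^t}(-\eta_t\GG^t_\rho)$, where $\eta_t$ is the first of the numbers $b_t\gamma^j/\beta_t$, $j=0,1,\ldots$, for which $L_t(\X^{t+1})\leq L_t(\X^t)-\delta\eta_t\|\GG^t_\rho\|^2$.
\item[S3)] With $\ba^t=\A\X^{t+1}+\z^t/\beta_t$, take
\[
\bv^{t+1}\in\argmin_{\bv}\ h(\bv)+\tfrac{\beta_t}{2(1+\tau)}\|\bv-\ba^t\|^2,\qquad \y^{t+1}=\frac{\bv^{t+1}+\tau\ba^t}{1+\tau}.
\]
\item[S4)] $\z^{t+1}=\z^t+\sigma\beta_t(\A\X^{t+1}-\y^{t+1})$.
\end{itemize}
\end{minipage}}
\end{center}

Two remarks connect this description with the original. \textit{(i)} Step S3 jointly minimizes $h(\bv)+\frac{\beta_t}{2\tau}\|\y-\bv\|^2+\frac{\beta_t}{2}\|\y-\ba^t\|^2$, as one sees by minimizing over $\y$ first. It is therefore the $\y$-update for the Moreau envelope $h_{\tau/\beta_t}$, and $\bv^t$ is the point called $\breve{\y}^t$ by Yuan. \textit{(ii)} The original requirement $\tau\geq4/(2-\sigma)$ gives $\omega\geq6$, so every original parameter choice is allowed.

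\section{Oracle Complexity}\label{sec:complexity}

This section presents the five lemmas and the theorem.

\medskip\noindent
\textbf{Notations.} For $t\geq1$, we define
\begin{gather*}
D_t\triangleq L_t(\X^t)-L_t(\X^{t+1}),\qquad e_t\triangleq\beta_t/\beta_{t-1}-1,\\
\w^t\triangleq\beta_{t-1}(\A\X^t-\y^t),\qquad \bu^t\triangleq\z^{t-1}+\w^t,\\
\lam^t\triangleq\z^t+\beta_t(\A\X^t-\y^t)=\z^t+(1+e_t)\w^t.
\end{gather*}
Thus $\G^t=\nabla f(\X^t)-\s^t+\A\trans\lam^t$. Also $0\leq e_t\leq\xi$, because $t^p-(t-1)^p\leq1$.

Only sums over $t$ will matter. For real sequences, we write
\[
a_t\preceq a'_t\qquad\text{if}\qquad\sup_T\ \sum_{t=1}^T(a_t-a'_t)<\infty.
\]
This relation is transitive, respects sums and nonnegative constant multiples, and holds whenever $a_t\leq a_t'$ for all large $t$. We call a sequence \emph{negligible} if its partial sums are bounded. Negligible terms can be added to or removed from either side of $\preceq$.

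\begin{lemma}\label{lem:bounded}
{\rm(Proof in Appendix~\ref{app:bounded}, Bounded Multipliers)} \textbf{(a)} For $t\geq1$,
\[
\bu^t\in\partial h(\bv^t),\qquad \y^t=\bv^t+\tfrac{\tau}{\beta_{t-1}}\bu^t,\qquad \A\X^t-\bv^t=\tfrac{\tau\bu^t+\w^t}{\beta_{t-1}},\qquad \z^t=\bu^t+(\sigma-1)\w^t.
\]
\textbf{(b)} The sequences $\bu^t,\z^t,\w^t,\lam^t,\bv^t,\G^t$ are bounded.
\end{lemma}

Boundedness lets us discard the errors caused by the changing penalty.

\begin{lemma}\label{lem:negligible}
{\rm(Proof in Appendix~\ref{app:negligible}, Negligible Terms)} If $c_t$ is bounded, then $c_{t+1}-c_t$, $\ c_te_t/\beta_t$, and $(c_{t+1}-c_t)/\beta_t$ are negligible.
\end{lemma}

The next lemma is the main step. It contains the whole analysis of the $\y$- and $\z$-updates.

\begin{lemma}\label{lem:key}
{\rm(Proof in Appendix~\ref{app:key}, Bounded Total Decrease)} We have $D_t+\omega\|\w^t\|^2/\beta_t\preceq0$.
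\end{lemma}

\begin{remark}
The proof of Lemma~\ref{lem:key} compares the vector inside the square in $S_t$ before and after the $\X$-step. Up to $\OO(e_t)$, it moves from $\bu^t+\sigma\w^t$ to $(1+\tau)\bu^{t+1}-\tau\bu^t+\beta_t(\bv^{t+1}-\bv^t)$. The subgradient inequality disposes of the terms containing $\bv$. What remains is a quadratic form in the bounded multipliers. Nothing about $\X^t$ is used except boundedness.
\end{remark}

It remains to check that $D_t$ controls the Riemannian gradient in each variant.

\subsection{Analysis for {\sf OADMM-EP}}

\begin{lemma}\label{lem:EP}
{\rm(Proof in Appendix~\ref{app:EP})} For {\sf OADMM-EP}, there is $c>0$ such that $c\|P_{\X^t}\G^t\|^2/\beta_t\preceq D_t$.
\end{lemma}

\subsection{Analysis for {\sf OADMM-RR}}

\begin{lemma}\label{lem:RR}
{\rm(Proof in Appendix~\ref{app:RR})} For {\sf OADMM-RR}, each line search ends after $\OO(1)$ trials, and there is $c>0$ such that $c\|P_{\X^t}\G^t\|^2/\beta_t\leq D_t$.
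\end{lemma}

\subsection{The Complexity Bound}

Comparing the upper and lower bounds on $D_t$ yields Theorems 4.8 and 4.13 of \citet{yuan}.

\begin{theorem}\label{thm:main}
{\rm(Proof in Appendix~\ref{app:main})} For both variants of Algorithm 1,
\[
\frac1T\sum_{t=1}^T\Crit(\X^{t+1},\bv^{t+1},\z^{t+1})\leq\OO(T^{(p-1)/2})+\OO(T^{-p}).
\]
For $p=1/3$ the bound is $\OO(T^{-1/3})$, so one of the first $\OO(\epsilon^{-3})$ iterates is $\epsilon$-stationary.
\end{theorem}

\begin{remark}
For $\sigma=1$, the condition $\omega>0$ reads $\tau>1$, whereas the original theorem requires $\tau\geq4$. No parameter of Algorithm 1 depends on $W_h$.
\end{remark}

\section{Convergence Rate}\label{sec:KL}

This section explains why the KL rates are not part of our theorem. It is not needed for Theorem~\ref{thm:main}.

Let $\alpha=0$, $\sigma=1$, $g=0$, and $p=1/3$. In this case, \citet[Theorem 5.9]{yuan} assumes the KL property for
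\[
\Theta(\X,\y,\z,\beta)\triangleq f(\X)+h_{\tau/\beta}(\y)+\la\z,\A\X-\y\ra+\tfrac\beta2\|\A\X-\y\|^2+c/\beta
\]
on the domain $\X\in\M$, $\beta>0$, with a constant $c>\tau C_h^2$. For a KL exponent in $(0,\frac12]$, the stated conclusions imply $\|\X^t-\X^\infty\|=\OO(t^{-2/3})$.

The KL inequality is invoked there at a limit point of $(\X^t,\y^t,\z^t,\beta_t)$. No such point exists, since $\beta_t\to\infty$, so the literal statement is vacuous. One may instead assume that $\Theta$ has the given exponent at every point of its domain. That assumption always holds. Indeed, $\nabla_{\z}\Theta=\mathbf{0}$ forces $\A\X=\y$, and then
\[
\partial_\beta\Theta=\big(\tfrac\tau2\|\nabla h_{\tau/\beta}(\y)\|^2-c\big)/\beta^2<0
\]
wherever the envelope is smooth, which is everywhere if $h$ is convex. Thus the subgradients of $\Theta$ are locally bounded away from zero, and the KL inequality holds with every exponent. Under this reading the conclusion fails, even for smooth semi-algebraic data with convex $h$.

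\begin{proposition}\label{prop:KL}
{\rm(Proof in Appendix~\ref{app:KL})} Let $\M$ be the unit circle, with $\X=(x_1,x_2)\trans$. Let $f(\X)=x_1+x_2$, $g=0$, $\A\X=x_2$, and $h(v)=\sqrt{1+v^2}$. Run {\sf OADMM-EP} with $\alpha=0$, or {\sf OADMM-RR} with the polar retraction, using $\sigma=1$ and $p=1/3$. For every starting point, there is no $\X^*$ with $\|\X^t-\X^*\|=o(t^{-1/3})$.
\end{proposition}

\begin{remark}
The obstruction is the smoothing bias, which has order $1/\beta_t$. For KL analyses designed for variable smoothing, applied to other algorithms, see \citet{tao} and \citet{xu}.
\end{remark}

\section{Conclusions}

The $\OO(\epsilon^{-3})$ complexity of {\sf OADMM} follows from two bounds on one quantity, the decrease achieved by the $\X$-step. The $\y$- and $\z$-updates bound its sum from above, and a standard gradient estimate bounds its sum from below. Any other update on $\M$ that satisfies the inequality of Lemma~\ref{lem:EP} has the same iteration complexity.

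\appendix
\section*{Appendix}

Appendix~\ref{app:complexity} is the complete proof of Theorem~\ref{thm:main}. Appendix~\ref{app:KL} treats the example of Section~\ref{sec:KL}.

\section{Proofs for Section~\ref{sec:complexity}}\label{app:complexity}

\subsection{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}

\begin{proof}
\textbf{Part (a).} The definitions and the formula for $\y^{t+1}$ give
\[
\bu^{t+1}=\beta_t(\ba^t-\y^{t+1})=\tfrac{\beta_t}{1+\tau}(\ba^t-\bv^{t+1})=\tfrac{\beta_t}{\tau}(\y^{t+1}-\bv^{t+1}).
\]
The third expression lies in $\partial h(\bv^{t+1})$ by the optimality of $\bv^{t+1}$. The fourth gives the formula for $\y^t$, and hence the one for $\A\X^t-\bv^t$. Step S4 reads $\z^t=\z^{t-1}+\sigma\w^t=\bu^t+(\sigma-1)\w^t$.

\textbf{Part (b).} We have $\|\bu^t\|\leq C_h$ and $\z^t=(1-\sigma)\z^{t-1}+\sigma\bu^t$ with $|1-\sigma|<1$. So $\z^t$ is bounded, and then so are $\w^t=\bu^t-\z^{t-1}$ and $\lam^t$. Since $\X^t$ is bounded and $\|\s^t\|\leq C_g$, so are $\bv^t$ and $\G^t$.
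\end{proof}

\subsection{Proof of Lemma~\ref{lem:negligible}}\label{app:negligible}

\begin{proof}
The first sequence telescopes. The second is absolutely summable, since $e_t/\beta_t=1/\beta_{t-1}-1/\beta_t\geq0$. The third equals $(c_{t+1}/\beta_t-c_t/\beta_{t-1})+c_te_t/\beta_t$, a sum of sequences of the first two kinds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
We define $\bd^t\triangleq\bv^{t+1}-\bv^t$ and $\q^t\triangleq(1+\tau)\bu^{t+1}-\tau(1+e_t)\bu^t$. By Lemma~\ref{lem:bounded}(a),
\[
\z^t+\beta_t(\A\X^{t+1}-\y^t)=\bu^{t+1}+\beta_t(\y^{t+1}-\y^t)=\q^t+\beta_t\bd^t.
\]
Substituting this into $L_t(\X^{t+1})$ gives the identity
\begin{equation}\label{eq:identity}
D_t=\big[(f-g)(\X^t)-(f-g)(\X^{t+1})\big]-\big[\la\q^t,\bd^t\ra+\tfrac{\beta_t}{2}\|\bd^t\|^2\big]+\frac{\|\lam^t\|^2-\|\q^t\|^2}{2\beta_t}.
\end{equation}
The first bracket is negligible. We treat the other two terms in turn, using Lemmas~\ref{lem:bounded}(b) and~\ref{lem:negligible} to recognize negligible sequences.

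\textbf{Part (a).} The second bracket is $\succeq0$. Indeed, $\beta_t\geq2(2\tau+1)W_h$ for all large $t$, and for these $t$,
\begin{align*}
\la\q^t,\bd^t\ra+\tfrac{\beta_t}{2}\|\bd^t\|^2
&\overset{\step{1}}{\geq}h(\bv^{t+1})-h(\bv^t)+\tfrac{\beta_t-(2\tau+1)W_h}{2}\|\bd^t\|^2-\tau C_he_t\|\bd^t\|\\
&\overset{\step{2}}{\geq}h(\bv^{t+1})-h(\bv^t)-\tau^2C_h^2e_t^2/\beta_t,
\end{align*}
which is negligible. Step \step{1} uses $\|\bu^t\|\leq C_h$ and the following two instances of \eqref{eq:sub}, with weights $1+\tau$ and $\tau$:
\begin{align*}
\la\bu^{t+1},\bd^t\ra&\geq h(\bv^{t+1})-h(\bv^t)-\tfrac{W_h}{2}\|\bd^t\|^2,\\
-\la\bu^t,\bd^t\ra&\geq h(\bv^t)-h(\bv^{t+1})-\tfrac{W_h}{2}\|\bd^t\|^2.
\end{align*}
Step \step{2} uses $\frac{\beta_t}{4}x^2-ax\geq-a^2/\beta_t$.

\textbf{Part (b).} For the last term, note that $\lam^t=\bu^t+\sigma\w^t+\OO(e_t)$ and $\q^t=(1+\tau)\bu^{t+1}-\tau\bu^t+\OO(e_t)$. Expanding squares, with $\z^t=\bu^t+(\sigma-1)\w^t$ and $\z^{t-1}=\bu^t-\w^t$, we find
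\begin{align*}
\|\lam^t\|^2&=\|\bu^t\|^2+2\sigma\|\w^t\|^2+\big\{\|\z^t\|^2-\|\z^{t-1}\|^2+\OO(e_t)\big\},\\
\|\q^t\|^2&=\|\bu^t\|^2+\tau(1+\tau)\|\bu^{t+1}-\bu^t\|^2+\big\{(1+\tau)(\|\bu^{t+1}\|^2-\|\bu^t\|^2)+\OO(e_t)\big\}.
\end{align*}
Moreover, $\bu^{t+1}-\bu^t=\w^{t+1}+(\sigma-1)\w^t$, so
\[
\|\bu^{t+1}-\bu^t\|^2\geq(2-\sigma)^2\|\w^t\|^2+\big\{(2-\sigma)(\|\w^{t+1}\|^2-\|\w^t\|^2)\big\};
\]
the two sides differ by $(\sigma-1)\|\w^{t+1}+\w^t\|^2$. Each expression in braces is negligible after division by $\beta_t$. Therefore
\[
D_t\preceq\frac{\|\lam^t\|^2-\|\q^t\|^2}{2\beta_t}\preceq\frac{2\sigma-\tau(1+\tau)(2-\sigma)^2}{2\beta_t}\|\w^t\|^2=-\omega\frac{\|\w^t\|^2}{\beta_t}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:EP}}\label{app:EP}

\begin{proof}
We define $\Del^t\triangleq\X^t-\X^{t-1}$, $E_t\triangleq\ell_{t-1}\|\Del^t\|^2$, and $\kappa\triangleq\alpha(\theta+1)$. We have $\ell_t\leq(1+\xi)\ell_{t-1}$. Also $E_t\preceq E_{t+1}$, since $\sum_{t=1}^T(E_t-E_{t+1})\leq E_1$.

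Let $\bH\triangleq\nabla S_t(\X^t_{\sf c})-\s^t-\theta\ell_t\alpha\Del^t$, so that $\|\bH-\G^t\|\leq\kappa\ell_t\|\Del^t\|$. The point $\X^{t+1}$ minimizes $\la\bH,\X-\X^t\ra+\frac{\theta\ell_t}{2}\|\X-\X^t\|^2$ over $\M$. For $t\geq1$, comparison with $\X^t\in\M$ and first-order optimality give
\begin{equation}\label{eq:opt}
\la\bH,\Del^{t+1}\ra\leq-\tfrac{\theta\ell_t}{2}\|\Del^{t+1}\|^2,\qquad P_{\X^{t+1}}(\bH+\theta\ell_t\Del^{t+1})=\mathbf{0}.
\end{equation}
By \eqref{eq:descent} and the first relation in \eqref{eq:opt},
\begin{align*}
2D_t&\geq(\theta-1)\ell_t\|\Del^{t+1}\|^2-2\kappa\ell_t\|\Del^t\|\,\|\Del^{t+1}\|\\
&\geq(\theta-1-\kappa)E_{t+1}-\kappa(1+\xi)E_t\ \succeq\ \big(\theta-1-\kappa(2+\xi)\big)E_{t+1}.
\end{align*}
The last coefficient is positive by the choice of $\alpha$. By \eqref{eq:proj} and the second relation in \eqref{eq:opt},
\[
\|P_{\X^t}\G^t\|\leq\kappa\ell_t\|\Del^t\|+(\theta\ell_t+2\|\G^t\|)\|\Del^{t+1}\|.
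\]
Since $\G^t$ is bounded and $\ell_0\leq\ell_t=\OO(\beta_t)$, there is a constant $K$ with $\|P_{\X^t}\G^t\|^2/\beta_t\leq K(E_t+E_{t+1})\preceq2KE_{t+1}$. The two estimates prove the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:RR}}\label{app:RR}

\begin{proof}
We omit the superscript $t$. The matrices $\U\triangleq\G-\X\X\trans\G$ and $\V\triangleq\frac12\X(\X\trans\G-\G\trans\X)$ are tangent at $\X$ and mutually orthogonal. They satisfy $P_{\X}\G=\U+\V$ and $\GG_\rho=\U+2\rho\V$. Hence
\begin{equation}\label{eq:dir}
\la\G,\GG_\rho\ra=\|\U\|^2+2\rho\|\V\|^2\geq\frac{\|\GG_\rho\|^2}{\max(1,2\rho)},\qquad\|\GG_\rho\|\geq\min(1,2\rho)\|P_{\X}\G\|.
\end{equation}
The matrix $\G$ and all trial steps $\eta\GG_\rho$ are bounded uniformly in $t$, and $\ell_t=\OO(\beta_t)$. So \eqref{eq:retr}, \eqref{eq:descent}, and \eqref{eq:dir} give a constant $K>0$ with
\[
L_t(\Retr_{\X}(-\eta\GG_\rho))-L_t(\X)\leq-\Big(\tfrac{1}{\max(1,2\rho)}-K\beta_t\eta\Big)\eta\|\GG_\rho\|^2.
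\]
A trial is therefore accepted whenever $\beta_t\eta\leq\nu\triangleq(\frac{1}{\max(1,2\rho)}-\delta)/K$. It follows that the number of trials is bounded and that $\beta_t\eta_t\geq\min(\underline b,\gamma\nu)$. Now combine $D_t\geq\delta\eta_t\|\GG_\rho\|^2$ with \eqref{eq:dir}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We define $R_t\triangleq\|P_{\X^t}\G^t\|+\|\w^t\|$. Lemma~\ref{lem:key}, together with Lemma~\ref{lem:EP} or~\ref{lem:RR}, gives $\sum_{t\geq1}R_t^2/\beta_t<\infty$. By Lemma~\ref{lem:bounded} and $\lam^t-\z^t=(1+e_t)\w^t$, the three terms of $\Crit(\X^t,\bv^t,\z^t)$ are at most
\[
\OO(1/\beta_{t-1}),\qquad(\sigma-1)\|\w^t\|,\qquad\|P_{\X^t}\G^t\|+(1+\xi)\overline{\rm A}\|\w^t\|.
\]
Thus $\Crit(\X^t,\bv^t,\z^t)=\OO(R_t+1/\beta_{t-1})$. By the Cauchy--Schwarz inequality,
\[
\sum_{t=2}^{T+1}\Big(R_t+\frac{1}{\beta_{t-1}}\Big)\leq\Big(\sum_{t\geq1}\frac{R_t^2}{\beta_t}\Big)^{1/2}\Big(\sum_{t=2}^{T+1}\beta_t\Big)^{1/2}+\sum_{t=1}^T\frac1{\beta_t}=\OO(T^{(1+p)/2})+\OO(T^{1-p}).
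\]
Dividing by $T$ completes the proof.
\end{proof}

\section{Proof for Section~\ref{sec:KL}}\label{app:KL}

\begin{proof}[Proof of Proposition~\ref{prop:KL}]
Suppose that $\X^t=(a,b)\trans+o(1/\beta_t)$, where necessarily $a^2+b^2=1$. The multipliers are scalars here, and $\beta_{t-1}/\beta_t\to1$. Since $\sigma=1$, we have $z^t=u^t$ and $w^t=u^t-u^{t-1}$ for $t\geq2$.

\textbf{Part (a).} We first expand the gradient. Lemma~\ref{lem:bounded} gives $v^t=x_2^t-(\tau u^t+w^t)/\beta_{t-1}\to b$. Hence $u^t=h'(v^t)\to h'(b)$ and $w^t\to0$. Substituting these limits into the formula for $v^t$ yields
\[
v^t=b-\tau h'(b)/\beta_t+o(1/\beta_t),\qquad u^t=h'(b)-\tau h'(b)h''(b)/\beta_t+o(1/\beta_t).
\]
It follows that $w^t=o(1/\beta_t)$, so $\lambda^t$ has the same expansion as $u^t$. The component of $\G^t=(1,1+\lambda^t)\trans$ along the unit tangent $(-x_2^t,x_1^t)\trans$ is therefore
\[
\psi_t=\big[a(1+h'(b))-b\big]-\tau a\,h'(b)h''(b)/\beta_t+o(1/\beta_t).
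\]
If $ab=0$, the bracket equals $\pm1$. If $ab\neq0$, the coefficient of $1/\beta_t$ is nonzero. In either case, $\psi_t$ eventually has constant sign and satisfies $|\psi_t|\geq c_1/\beta_t$ for some $c_1>0$.

\textbf{Part (b).} For large $t$, the point $\X^{t+1}$ is the normalization of $\X^t-\eta_tP_{\X^t}\G^t$, where $\eta_t\geq c_2/\beta_t$ for some $c_2>0$. For {\sf OADMM-RR} this follows from Appendix~\ref{app:RR}, since $\V=\mathbf{0}$ when $r=1$. For {\sf OADMM-EP}, the point $\X^{t+1}$ is the normalization of $\theta\ell_t\X^t-\G^t$, so we can take $\eta_t=1/(\theta\ell_t-\la\G^t,\X^t\ra)$.

Each late step thus rotates $\X^t$ through the angle $-\arctan(\eta_t\psi_t)$. These angles lie in $(-\pi/2,\pi/2)$, have the same sign, and are at least a constant times $t^{-2/3}$ in magnitude. Their sum diverges, which contradicts the convergence of $\X^t$.
\end{proof}

\end{document}
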